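\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\K}{\mathbb K}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\dv}{div}

\title[Polynomial Dynamics from Unordered Noisy Snapshots]{Method of Moments for Recovery of Generic Polynomial Dynamics from Unordered Noisy Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider one trajectory of an unknown polynomial vector field of degree $q\ge2$ on $\R^d$, $d\ge2$. We observe $b\le d$ of its coordinates at uniformly random, unrecorded times, in Gaussian noise of known covariance $\sigma^2I$. For almost every such system, we prove that the local sample complexity at high noise has exact order $\sigma^{2k}$, where $k$ is the first order at which there are at least as many moments as parameters. When there are $b+1$ more moments than parameters, they determine the system globally, up to time reversal and affine changes of the hidden coordinates. For example, order $\sigma^8$ samples are necessary and sufficient for a generic, fully observed quadratic system in any dimension $d\ge4$. Finitely many moments of a single coordinate also determine a generic system. The proof uses differential Galois theory to show that a large block of the Jacobian of the moment map satisfies no algebraic relation. The constants depend on the system, and our estimator is not shown to be computationally efficient.
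\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation and Related Work}
Many experiments record the states of an evolving system but not the times at which those states occurred. The data then form a cloud around a curve, and the goal is the law of motion that produced the curve. When the noise is small, one can first put the points in temporal order \cite{KTWW}. When it is large, a single point says almost nothing about its time, and one has to work with averages.

Lo and Khoo \cite{LK} studied this regime, with the recovery of dynamics as a motivation. They treat constant speed piecewise linear curves with no more segments than the ambient dimension. For these they give a lower bound of order $\sigma^6$ on the sample complexity and a local recovery result based on the third moment. They leave other curves open. Some structure is needed, since for general smooth manifolds the minimax error decays at best logarithmically in the sample size \cite{GPVW}. In this paper the structure is the dynamics itself: the curve solves an unknown polynomial differential equation, some of whose variables may be hidden.

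Methods for fitting dynamics without time labels appear in \cite{HS,ZHBZS,CDGZ}. There are identifiability results for timed measurements \cite{So} and for several snapshots of an evolving distribution \cite{NM}. We know of no earlier result on the high noise sample complexity of learning a nonlinear system from one unordered trajectory.

At high noise, the sample complexity is governed by the first order of moments that identifies the model \cite{PWBRS,BBE}. The difficulty is to find that order. Counting parameters bounds it from below. For finite mixtures, showing that the count is attained is the nondefectivity problem for secant varieties \cite{AH,BC,HRSY}; moments of polytopes are studied in \cite{KSS}. Algebraic supports can be read from the kernel of a moment matrix \cite{Wa}. These methods do not apply directly here. A trajectory is not a sum of independently movable pieces, its moments have no closed form, and generically it lies on no algebraic hypersurface.

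We show that the parameter count is nevertheless attained, for all dimensions and degrees at least two. The entries of the Jacobian of the moment map are iterated integrals along the trajectory, so they solve a linear differential system. We prove that the Galois group of this system can add arbitrary constants to a large block of the Jacobian. A minor that vanishes identically would therefore still vanish after any change of that block, and this reduces the rank computation to linear algebra. For global uniqueness, we read the endpoints of the curve from the tangent space of the set of moments. We then follow one endpoint as the observation window shrinks.

Several tools come from earlier work. Galois groups of variational equations are familiar from integrability theory \cite{MR}, and unipotent radicals of the kind we meet were studied by Bertrand \cite{Be}. We rely on Jaoui's theorem on generic vector fields \cite{Ja} and on the Alexander--Hirschowitz theorem \cite{AH}. Deducing uniqueness from tangent spaces is an idea from the theory of weak defectivity \cite{CC}. The information-theoretic part of the lower bound follows \cite{PWBRS,LK}.

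\subsection{Problem Formulation: Recovery of Dynamics}
Throughout, $d\ge2$, $q\ge2$ and $1\le b\le d$. Let $\mc V$ be the space of polynomial vector fields on $\R^d$ of degree at most $q$. Let $\Theta$ be the set of $\theta=(F,c)\in\mc V\times\R^d$ for which the solution of
\[
C_\theta'=F(C_\theta),\qquad C_\theta(0)=c
\]
exists on $[0,1]$. Let $\pi$ be the projection onto the first $b$ coordinates, and put $\gamma_\theta=\pi C_\theta$. The data are
\begin{equation}\label{model}
y^{(j)}=\gamma_\theta(\tau^{(j)})+\sigma\xi^{(j)},\qquad j=1,\dots,N.
\end{equation}
The variables $\tau^{(j)}\sim U[0,1]$ and $\xi^{(j)}\sim\mc N(0,I_b)$ are independent and unobserved. We know $d$, $q$ and $\sigma$. An observation window of unknown length is absorbed into the scale of $F$.

Two operations preserve the law of the data. One is time reversal, $(F,c)\mapsto(-F,C_\theta(1))$. The other is a \emph{change of hidden coordinates}, that is, conjugation by an invertible affine map $A$ with $\pi A=\pi$. Parameters related by these operations are \emph{equivalent}. The number of effective parameters is
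\[
P=d\binom{d+q}{q}+d-(d-b)(d+1).
\]
Let $m_k(\theta)$ be the list of all moments of $\gamma_\theta(\tau)$ of order at most $k$. The surplus of nontrivial moments over parameters is
\[
e_k=\binom{b+k}{k}-1-P .
\]

\begin{thm}\label{ident}
For almost every $\theta\in\Theta$ and every $k\ge1$, the following hold.
\begin{enumerate}
\item[(a)] If $e_k<0$, every neighborhood of $\theta$ contains an inequivalent $\theta'$ with $m_k(\theta')=m_k(\theta)$.
\item[(b)] If $e_k\ge0$, the Jacobian of $m_k$ at $\theta$ has rank $P$. Every $\theta'$ near $\theta$ with $m_k(\theta')=m_k(\theta)$ is equivalent to $\theta$.
\item[(c)] If $e_k\ge b+1$, every $\theta'\in\Theta$ with $m_k(\theta')=m_k(\theta)$ is equivalent to $\theta$.
\end{enumerate}
\end{thm}

Let $k_0$ be the least $k$ with $e_k\ge0$, and $k_1$ the least $k$ with $e_k\ge b+1$. As in \cite{LK}, the loss $\rho(\gamma,\tilde\gamma)$ is $\int_0^1\|\gamma-\tilde\gamma\|^2dt$, minimized over the two orientations of $\tilde\gamma$.

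\begin{thm}\label{stat}
For almost every $\theta^*\in\Theta$, the following hold for all $\sigma\ge1$ and $N\ge1$, with constants independent of $\sigma$ and $N$.
\begin{enumerate}
\item[(a)] For every sufficiently small compact neighborhood $U$ of $\theta^*$,
\[
\inf_{\hat\gamma}\ \sup_{\theta\in U}\ \mathbb E_\theta\,\rho(\hat\gamma,\gamma_\theta)\asymp\min\{1,\sigma^{2k_0}/N\}.
\]
\item[(b)] Let $\mc K\subset\Theta$ be any compact set with $\theta^*$ in its interior. The estimator $\hat\theta=(\hat F,\hat c)$ that fits the moments up to order $k_1$ over $\mc K$ satisfies
\[
\mathbb E_\theta\,\rho(\gamma_{\hat\theta},\gamma_\theta)\lesssim\sigma^{2k_1}/N,
\]
uniformly for $\theta=(F,c)$ near $\theta^*$. If $b=d$, the same bound holds for $\mathbb E_\theta\min_\pm\|\hat F\pm F\|^2$.
\end{enumerate}
\end{thm}

The exponents in (a) and (b) agree unless $e_{k_0}\le b$. For $b\ge2$ we always have $k_1\le k_0+1$. Some values are listed below.
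\[
\begin{array}{l|cc}
\text{system}&k_0&k_1\\\hline
q=2,\ b=d\in\{2,3\}&4&5\\
q=2,\ b=d\ge4&4&4\\
q=3,\ 2\le b=d\le8&6&6\\
q=3,\ b=d\ge9&5&5\\
b=d\ge(q+1)(q+2)&q+2&q+2\\
b=1&P&P+2
\end{array}
\]
For instance, $27$ moments of one coordinate determine a generic quadratic system on $\R^3$ up to equivalence.

\subsection{Paper Outline}
In \S\ref{s2} we differentiate the moments and state the main technical result, which describes their tangent spaces. The lower bound is in \S\ref{s3}. In \S\ref{s4} we prove the technical result from three propositions and deduce local well-posedness. Global recovery and the estimator are in \S\ref{s5}. The appendices contain the differential algebra and the remaining proofs.

\subsection{Notation}
We write $\mc P_k$ for the polynomials of degree at most $k$ in $x_1,\dots,x_d$. Those involving only $x_1,\dots,x_b$ form the subspace $\mc Q_k$, of dimension $D_k=\binom{b+k}k$. Evaluation at $y$ is denoted $\delta_y$. The Lie derivative along $F$ is $L_F$. Thus $L_Fu=F\cdot\nabla u$ for a function and $L_FV=(DV)F-(DF)V$ for a vector field. A field or a parameter is \emph{very general} if its coordinates are algebraically independent over $\Q$. Almost every parameter is very general.

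The \emph{base scheme} of a subspace of $\mc Q_k$ is the subscheme of $\mathbb P^b(\C)$ cut out by the degree $k$ homogenizations of its members. By semicontinuity, having a base scheme of length at most two is a Zariski open condition on subspaces of a given dimension.

\section{Trajectories and their Moments}\label{s2}

We regard $m_k(\theta)$ as the functional $p\mapsto\int_0^1p(C_\theta(t))\,dt$ on $\mc Q_k$. The set $\Theta$ is open, and $C_\theta(t)$ is analytic in $(\theta,t)$. Also $\Theta$ is connected, because $(F,c)\in\Theta$ implies $(TF,c)\in\Theta$ for $0\le T\le1$. So an analytic function on $\Theta$ that is nonzero at one point is nonzero almost everywhere. By Theorem \ref{jaoui}, the trajectory of a very general parameter is Zariski dense.

Fix $\theta=(F,c)$, and write $C=C_\theta$ and $\gamma=\gamma_\theta$. A tangent vector $(G,w)$ to $\Theta$ moves the trajectory by the solution of
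\begin{equation}\label{var}
v'=DF(C)v+G(C),\qquad v(0)=w.
\end{equation}
Let $\mc C$ be the space of these pairs $(G,v)$. We usually denote a pair by $v$ alone. For $0<T\le1$ put
\[
\mu_T(f)=\int_0^Tf(C)\,dt,\qquad J_T(p,v)=\int_0^T\nabla p(C)\cdot v\,dt .
\]
Then $m_k(TF,c)=\mu_T/T$ on $\mc Q_k$. The derivative of $m_k$ at that point in the direction $(TG,w)$ is $J_T(\cdot,v)/T$.

Three kinds of solutions of \eqref{var} are explicit. If $V$ is an affine vector field, then $v=V(C)$ is a solution with $G=L_FV\in\mc V$. A shift of time gives $v=F(C)$ with $G=0$. A change of speed gives $v=tF(C)$ with $G=F$. Let $\mc C_0$ be the span of these solutions. For them,
\begin{equation}\label{explicit}
\begin{aligned}
J_T(p,V(C))&=\mu_T(V\cdot\nabla p),\\
J_T(p,F(C))&=p(\gamma(T))-p(\gamma(0)),\\
J_T(p,tF(C))&=T\,p(\gamma(T))-\mu_T(p).
\end{aligned}
\end{equation}
In particular the space
\[
\mc T_\theta=\R\,m_k(\theta)+\operatorname{im}dm_k(\theta)
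\]
contains $\delta_{\gamma(0)}$ and $\delta_{\gamma(1)}$.

\begin{lem}\label{chart}
The rank of $dm_k$ is at most $P$ everywhere. Each point of rank $P$ has a neighborhood $U$ with the following properties. The image $M=m_k(U)$ is an embedded analytic manifold of dimension $P$. In suitable coordinates, $m_k:U\to M$ is the projection of a product of balls. Finally, $\gamma_\theta=\Gamma(m_k(\theta))$ on $U$, for a Lipschitz map $\Gamma$ from $M$ to continuous curves.
\end{lem}

We call $(U,M,\Gamma)$ a \emph{chart}.

\begin{proof}
At a very general point, the solutions $V(C)$ with $\pi V=0$ form a space of dimension $(d-b)(d+1)$. They do not move $\gamma$. So for each $t$, the map $\theta\mapsto(m_k(\theta),\gamma_\theta(t))$ has rank at most $P$ on a dense set, and hence everywhere. Near a point where $m_k$ has rank $P$, apply the constant rank theorem. There $\ker dm_k\subset\ker d\gamma(t)$, so $\gamma$ is constant on the connected fibers. Define $\Gamma$ using an analytic section of $m_k$, and shrink $U$ to make it Lipschitz.
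\end{proof}

The following is our main technical result. It is proved in \S\ref{s4}.

\begin{thm}\label{tangent}
There is an open set $\Theta^\circ\subset\Theta$ of full measure on which the following hold.
\begin{enumerate}
\item[(i)] For $k\ge k_0$, the rank of $dm_k(\theta)$ is $P$.
\item[(ii)] For $k=k_1$, exactly two points $y\in\R^b$ satisfy $\delta_y\in\mc T_\theta$. They are $\gamma_\theta(0)$ and $\gamma_\theta(1)$.
\end{enumerate}
\end{thm}

\section{The Sample Complexity Lower Bound}\label{s3}

We first find different curves with equal moments. This proves Theorem \ref{ident}(a).

\begin{prop}\label{path}
Let $k<k_0$. For almost every $\theta_0$ there is an analytic path $\theta_s$ along which $m_k$ is constant and, for small $s$,
\[
\rho(\gamma_{\theta_s},\gamma_{\theta_0})\asymp\|\gamma_{\theta_s}-\gamma_{\theta_0}\|_{L^2}^2\asymp s^2 .
\]
\end{prop}

\begin{proof}
Near almost every point, $m_k$ has constant rank at most $D_k-1<P$, while $m_{k_0}$ has rank $P$. So the fiber of $m_k$ contains a path along which $m_{k_0}$ has nonzero derivative. On bounded curves, $m_{k_0}$ is Lipschitz with respect to $\sqrt\rho$. This gives $\rho\gtrsim s^2$. The upper bounds follow from smoothness.
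\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{stat}(a)]
Take the path through $\theta^*$ for $k=k_0-1\ge1$. Its curves $\gamma_s$ have a common mean, which we move to the origin. They then lie in a ball of some radius $R$. Let $f_s$ be the density of one observation, let $\phi$ be the density of $\mc N(0,\sigma^2I)$, and put $\Delta_j=\int_0^1(\gamma_s^{\otimes j}-\gamma_0^{\otimes j})\,dt$.

We repeat the computation of \cite{PWBRS,LK}. Jensen's inequality gives $f_0\ge e^{-R^2/2}\phi$. Also $\int\phi(x-u)\phi(x-u')\phi(x)^{-1}dx=e^{u\cdot u'/\sigma^2}$. Expanding this exponential yields
\[
\chi^2(f_s\|f_0)\le e^{R^2/2}\int\frac{(f_s-f_0)^2}{\phi}
=e^{R^2/2}\sum_{j\ge k_0}\frac{\|\Delta_j\|^2}{\sigma^{2j}j!}\lesssim\frac{s^2}{\sigma^{2k_0}},
\]
because $\|\Delta_j\|\le jR^{j-1}\|\gamma_s-\gamma_0\|_{L^2}$.

Take $s^2=\kappa\min\{1,\sigma^{2k_0}/N\}$ with $\kappa$ small. Then $\theta_s\in U$ and $N\chi^2\le1/2$. By Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation. Since $\sqrt\rho$ satisfies the triangle inequality, Le Cam's two-point argument shows that every estimator has risk $\gtrsim s^2$ at one of the two parameters.
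\end{proof}

\section{Local Well-Posedness of Moment-Based Recovery}\label{s4}

Fix a very general $(F,c)\in\Theta$ and $k\in\{k_0,k_1\}$. All vector spaces in this section and the appendices are complexified. Put $\mc R=\mc Q_k/\C$, so that $J_T$ is a bilinear form on $\mc R\times\mc C$.

Some entries of $J_T$ simplify. This happens for the columns in $\mc C_0$, by \eqref{explicit}. It also happens when $p$ is a time derivative, by integration by parts. Let $\mc E\subset\mc R$ consist of the classes that contain $L_Fu$ for some polynomial $u$. Call a bilinear form $Z$ on $\mc R\times\mc C$ \emph{admissible} if it vanishes on $\mc E\times\mc C$ and on $\mc R\times\mc C_0$. The next proposition says that all other entries of $J_T$ are algebraically free. Its proof is in Appendix \ref{aB}.

\begin{prop}\label{free}
Let $H$ be a complex polynomial such that $H(J_T,\mu_T|_{\mc Q_k})=0$ for all $T$. Then $H(J_T+Z,\mu_T|_{\mc Q_k})=0$ for all $T$ and all admissible $Z$.
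\end{prop}

It remains to control the columns and rows that $Z$ cannot change. Define
\begin{align*}
\mc W_T&=\{p\in\mc Q_k:\ \mu_T(p)=0,\ J_T(p,\mc C_0)=0\},\\
\mc E_T&=\{p\in\mc E:\ J_T(p,\mc C)=0\}.
\end{align*}
The next two propositions are proved in Appendix \ref{aC}.

\begin{prop}\label{cols}
For all but finitely many $T\in(0,1]$, we have $\dim\mc W_T=D_k-b(d+1)-3$. If $k=k_1$, then for all but finitely many $T$ the base scheme of $\mc W_T$ consists of the two reduced points $\gamma(0)$ and $\gamma(T)$.
\end{prop}

\begin{prop}\label{rows}
For almost every $(F,c)$ and all but finitely many $T\in(0,1]$, the number $e'=e_k-\dim\mc E_T$ is nonnegative. It is at least $b+1$ if $k=k_1$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{tangent}]
Choose $(F,c)$ and $T$ satisfying both propositions, and write $\mc W=\mc W_T$. Identify $\mc R$ with $\ker\mu_T\subset\mc Q_k$.

The solutions $V(C)$ with $\pi V=0$ form a subspace of $\mc C_0$ of dimension $(d-b)(d+1)$, on which $J_T$ vanishes. The other $b(d+1)+2$ generators of $\mc C_0$ give independent functionals on $\mc R$, by Proposition \ref{cols}. So a complement $\mc C_1$ of $\mc C_0$ in $\mc C$ satisfies
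\[
\dim\mc C_1=P-b(d+1)-2=\dim\mc W-e_k .
\]

Let $\Phi:\mc W\to\mc C_1^*$ be the map induced by $J_T$. Its kernel is the left kernel of $J_T$. Adding an admissible form leaves $\mc W$ unchanged. It changes $\Phi$ by an arbitrary linear map that vanishes on $\mc W\cap\mc E$. The kernel of $\Phi$ on $\mc W\cap\mc E$ is $\mc E_T$, so
\[
\dim(\mc W\cap\mc E)\le\dim\mc E_T+\dim\mc C_1=\dim\mc W-e'.
\]
For a general subspace $\mc U\subset\mc W$ of dimension $e'$, we can therefore write
\[
\mc W=(\mc W\cap\mc E)\oplus\mc U\oplus\mc U'.
\]
Here $\dim\mc U'$ equals the codimension of $\Phi(\mc W\cap\mc E)$ in $\mc C_1^*$. Choose $Z$ so that the modified $\Phi$ vanishes on $\mc U$ and maps $\mc U'$ isomorphically onto a complement of $\Phi(\mc W\cap\mc E)$. The left kernel of $J_T+Z$ is then $\mc E_T\oplus\mc U$. It has dimension $e_k$, so $J_T+Z$ has rank $P$.

Suppose $k=k_1$, so that $e'\ge b+1$. Outside the base scheme of $\mc W$, any $b+1$ general members of $\mc W$ have no common zero in $\mathbb P^b$. At each of the two base points their gradients span $\C^b$. So the left kernel of $J_T+Z$ has a base scheme of length two.

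Now consider the variety of pairs $(J,\mu)$ with $\operatorname{rank}J\le P$. Let $\mc O$ be the open subset where $\operatorname{rank}J=P$, $\mu(1)\ne0$ and, if $k=k_1$, the space $\{p:\mu(p)=0,\ J(p,\cdot)=0\}$ has a base scheme of length at most two. We have shown that $(J_T+Z,\mu_T)\in\mc O$. Pick a polynomial $H$ that is nonzero at this point and vanishes on the complement of $\mc O$ in the variety. By Proposition \ref{free}, $H(J_{T'},\mu_{T'})\ne0$ for some $T'\in(0,1]$.

The set $\mc O$ is invariant under rescaling and under changes of basis in $\mc C$. Hence $(dm_k,m_k)\in\mc O$ at the parameter $(T'F,c)$. By analyticity the same holds on an open set of full measure. This proves (i) for $k_0$, and so for all larger $k$.

For (ii), note that $\delta_y\in\mc T_\theta$ exactly when $y$ is a base point of the annihilator of $\mc T_\theta$. There are at most two base points. The endpoints of $\gamma_\theta$ are among them, and they are distinct outside a proper analytic subset of $\Theta$.
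\end{proof}

Theorem \ref{ident}(b) follows. Near a very general $\theta\in\Theta^\circ$, the fiber of $m_k$ is a manifold of dimension $(d-b)(d+1)$. The changes of hidden coordinates sweep out a submanifold of the same dimension, so they fill the fiber near $\theta$.

\section{Global Recovery and a Moment-Based Estimator}\label{s5}

\subsection{Recovering the Observed Curve}
Let $k=k_1$. Cover the points of rank $P$ by countably many charts $(U_j,M_j,\Gamma_j)$. Call a moment vector \emph{exceptional} if it is
\begin{enumerate}
\item the image of a point of rank less than $P$; or
\item a point of some $M_j$ such that the very general points of $\Theta^\circ$ are not dense in its fiber in $U_j$; or
\item a point of some $M_i\cap M_j$ in no neighborhood of which $M_i$ and $M_j$ coincide.
\end{enumerate}
The exceptional vectors have $P$-dimensional Hausdorff measure zero. This follows from Sard's theorem in the form \cite[3.4.3]{Fe} for (1), from Fubini's theorem for (2), and from analyticity for (3). So $m_k(\theta)$ is not exceptional for almost every $\theta$.

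\begin{prop}\label{glue}
Suppose $\mu\in M_i\cap M_j$ is not exceptional. Then on a neighborhood of $\mu$, the map $\Gamma_j$ equals $\Gamma_i$ or its time reversal.
\end{prop}

\begin{proof}
Near $\mu$ the two manifolds coincide, and we call them $M$. The images of $U_i\cap\Theta^\circ$ and $U_j\cap\Theta^\circ$ are neighborhoods of $\mu$ in $M$. By Theorem \ref{tangent}(ii), for $\nu\in M$ near $\mu$ the set
\[
\{y:\ \delta_y\in\R\nu+T_\nu M\}
\]
is the pair of endpoints of $\Gamma_i(\nu)$, and also the pair of endpoints of $\Gamma_j(\nu)$. The endpoints are distinct and continuous in $\nu$. After reversing time in the second chart if necessary, both curves therefore end at the same point $y(\nu)$.

Let $(F,c)$ be a point of either chart with moments near $\mu$, and let $\gamma$ be its observed curve. For $T$ near $1$, the path
\[
\nu(T)=m_k(TF,c)=\frac1T\int_0^T\delta_{\gamma(t)}\,dt
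\]
stays in $M$. It satisfies $y(\nu(T))=\gamma(T)$, and hence
\begin{equation}\label{flow}
T\,\nu'(T)=\delta_{y(\nu(T))}-\nu(T).
\end{equation}
This equation is the same for both charts, and its right side is Lipschitz. Two parameters with equal moments, one from each chart, thus give the same path $\nu(T)$. Their observed curves then agree near $T=1$. By analyticity they agree on $[0,1]$.
\end{proof}

\subsection{Recovering the Hidden Coordinates}
The next lemma is proved in Appendix \ref{aD}.

\begin{lem}\label{hidden}
Let $C$ and $\tilde C$ be nonconstant solutions of very general fields $F,\tilde F\in\mc V$. If $C$ and $\tilde C$ have the same first coordinate, then $\tilde C=A\circ C$ for an affine map $A$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{ident}(c)]
It suffices to treat $k=k_1$. Let $\theta=(F,c)$ be very general with $m_k(\theta)$ not exceptional. Let $\tilde\theta=(\tilde F,\tilde c)$ have the same moments. Then $\tilde\theta$ lies in a chart, where it is a limit of very general points $\theta_n$ of the same fiber. By Proposition \ref{glue}, after a time reversal if necessary, all these points have the observed curve $\gamma_\theta$.

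By Lemma \ref{hidden}, $C_{\theta_n}=A_n\circ C_\theta$ with $A_n$ affine. Since $C_\theta$ lies in no hyperplane, the maps $A_n$ converge to an affine map $A$ with $\pi A=\pi$ and $C_{\tilde\theta}=A\circ C_\theta$. By Zariski density, $\tilde F(Ax)=(DA)F(x)$ for all $x$.

It remains to see that $A$ is invertible. Let $a\in\C^d$ be a zero of $F$. The last identity shows that $F$ is tangent to the proper affine subspace $A^{-1}(Aa)$. By Theorem \ref{jaoui}, this subspace is a point.
\end{proof}

\subsection{The Estimator}
Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials. Under \eqref{model}, the statistic $\prod_i\sigma^{\alpha_i}\mathrm{He}_{\alpha_i}(y_i/\sigma)$ has mean $\int_0^1\gamma_\theta^\alpha\,dt$. For $\sigma\ge1$ its variance is $O(\sigma^{2|\alpha|})$, uniformly on compact subsets of $\Theta$. Averaging over the sample gives $\hat m_k$ with $\mathbb E\|\hat m_k-m_k(\theta)\|^2\lesssim\sigma^{2k}/N$.

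Let $\hat\theta$ be a measurable minimizer of $\|m_k(\cdot)-\hat m_k\|$ over a compact set containing $\theta$. By the triangle inequality,
\begin{equation}\label{fit}
\mathbb E\|m_k(\hat\theta)-m_k(\theta)\|^2\lesssim\sigma^{2k}/N .
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem \ref{stat}]
For (a), take $k=k_0$ and $U$ inside a chart. Minimize over $U$, and combine \eqref{fit} with the Lipschitz property of $\Gamma$.

For (b), take $k=k_1$ and assume that $\mu=m_k(\theta^*)$ is not exceptional. Finitely many charts cover $\mc K\cap m_k^{-1}(\mu)$. By compactness there is $\epsilon>0$ such that every point of $\mc K$ with moments within $2\epsilon$ of $\mu$ lies in one of them. We may also assume that Proposition \ref{glue} applies to these charts on that ball.

Let $\theta$ be near $\theta^*$, with moments within $\epsilon$ of $\mu$. We claim that
\[
\rho(\gamma_{\theta'},\gamma_\theta)\lesssim\|m_k(\theta')-m_k(\theta)\|^2\qquad\text{for all }\theta'\in\mc K .
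\]
If the moments differ by less than $\epsilon$, this is the Lipschitz property of $\Gamma$. Otherwise it holds because the left side is bounded. Now apply \eqref{fit}.

If $b=d$, each chart maps diffeomorphically onto its image, so the field is also a Lipschitz function of the moments near $\mu$. Trajectories near that of $\theta^*$ lie on no hypersurface of degree $q$, so they determine their fields. The charts therefore give the same field up to sign, and the same argument applies.
\end{proof}

\section{Conclusion and Future Work}

For almost every polynomial system with $d,q\ge2$, counting moments gives the exact local sample complexity of recovery from unordered noisy snapshots. This holds even when most coordinates are hidden. A surplus of $b+1$ moments gives global recovery.

Several questions remain. We do not decide global uniqueness when $0\le e_k\le b$. Our results are generic, so they do not cover linear systems or any particular named system. The constants are not explicit and may be very large. Finally, the estimator solves a nonconvex problem, and it would be valuable to attain the same rates with an efficient algorithm.

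\appendix

\section{Very General Vector Fields}\label{aA}

We use the following theorem of Jaoui, which says that very general fields are strongly minimal. See \cite{CP} for earlier work on invariant subvarieties.

\begin{thm}[\cite{Ja}]\label{jaoui}
Let $d,q\ge2$, and let $F\in\mc V$ have coefficients algebraically independent over $\Q$. Let $\K\supset\C$ be a differential field, and let $C$ solve $C'=F(C)$ in a differential extension of $\K$. Then the transcendence degree of $\K(C)$ over $\K$ is $0$ or $d$.
\end{thm}

Taking $\K=\C$ shows that every nonconstant complex trajectory is Zariski dense. So a proper algebraic subset of $\C^d$ that is invariant under the flow consists of zeros of $F$, and is finite.

Write $F^{\rm top}$ for the homogeneous part of $F$ of degree $q$.

\begin{lem}\label{gen}
Let $F\in\mc V$ be very general.
\begin{enumerate}
\item[(i)] $F^{\rm top}(u)\ne0$ for all $u\in\C^d\setminus\{0\}$. If moreover $u_1=0$, then $F^{\rm top}(u)$ is not parallel to $u$.
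\item[(ii)] $F$ has $q^d$ complex zeros. At each of them, the eigenvalues of $DF$ are linearly independent over $\Q$. Some $d+1$ of the zeros have coordinates that are jointly algebraically independent over $\Q$.
\item[(iii)] Let $w$ be a vector of rational functions with $(F\cdot\nabla)w=Aw+g$, where $A$ and $g$ are polynomial. Then $w$ is polynomial.
\item[(iv)] If $u$ is a nonconstant polynomial, then $L_Fu$ has degree $\deg u+q-1$ and involves $x_d$. If $B$ is a polynomial bivector field of degree $n>q+1$, then $L_FB$ has degree $n+q-1$. The map $L_F$ is injective on polynomial $2$-forms.
\item[(v)] For $2\le r<d$, no nonzero polynomial $r$-vector field $B$ satisfies $F\wedge B=0$ and $L_FB=gB$ with $g$ rational.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The first failure imposes $d$ conditions on $F$ at a point of $\mathbb P^{d-1}$. The second imposes $d-1$ conditions at a point of $\mathbb P^{d-2}$. So each confines $F$ to a proper subvariety defined over $\Q$.

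(ii) By (i) and B\'ezout's theorem there are $q^d$ zeros, counted with multiplicity. The variety $\{(F,a):F(a)=0\}$ is irreducible of dimension $\dim\mc V$. So a very general $F$, together with any of its zeros, is a generic point of this variety over $\Q$. The map $(F,a)\mapsto DF(a)$ is onto. Hence $DF(a)$ has algebraically independent eigenvalues, and in particular $a$ is simple.

In the same way, the variety of tuples $(F,a_0,\dots,a_d)$ with affinely independent zeros $a_j$ is irreducible of dimension $\dim\mc V$. It dominates $\mc V$, since the field with components $x_i(x_i-1)$ has simple zeros at the origin and at the standard basis vectors. It also dominates the space of tuples $(a_j)$. This gives the last claim.

(iii) Suppose an irreducible polynomial $h$ occurs in the denominators of $w$, with largest order $r\ge1$. The hypersurface $h=0$ is not invariant, so $h\nmid L_Fh$. Then $(F\cdot\nabla)w$ has a pole of order $r+1$ along $h$, while $Aw+g$ does not.

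(iv) Each claim follows from the injectivity of certain linear maps on finite-dimensional spaces. These maps depend linearly on $F$ or $F^{\rm top}$, with rational coefficients, so one witness suffices. Let $E=\sum x_i\partial_i$ and $h=x_d^{q-1}$. For the first two claims take $F^{\rm top}=hE$.

If $u\ne0$ is homogeneous of degree $n\ge1$, then $\partial_d(L_{hE}u)=n\,\partial_d(hu)\ne0$. If $B$ is homogeneous of degree $n$, then
\[
L_{hE}B=(n-2)hB-E\wedge\iota_{dh}B .
\]
Contracting with $dh$ gives $(n-q-1)h\,\iota_{dh}B$. So for $n>q+1$, the equation $L_{hE}B=0$ forces $\iota_{dh}B=0$ and then $B=0$. For the last claim take $F=E$. Then $L_E$ multiplies a $2$-form with homogeneous coefficients of degree $n$ by $n+2$.

(v) We argue at a zero of $F$, in the spirit of \cite{CP,Ja}. Divide $B$ by the common factor of its coefficients. Then $g$ is a polynomial, so $B$ solves a linear differential equation along each trajectory. Its zero set is therefore invariant, and hence finite.

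Let $a$ be a zero of $F$. By (ii) and Poincar\'e's formal linearization theorem, there are formal coordinates $z$ at $a$ with $F=\sum\lambda_iz_i\partial_i$. Solve $L_F\psi=g-g(a)$ formally and put $B_0=e^{-\psi}B$. Then $L_FB_0=g(a)B_0$. For an $r$-element set $I$, the monomial $z^\alpha\partial_I$ has eigenvalue $(\alpha-1_I)\cdot\lambda$. By rational independence, there is a single $\beta\in\mathbb Z^d$ with
\[
B_0=\sum_Ic_I\,z^{\beta+1_I}\partial_I .
\]
The monomials that occur have a common degree $n$.

If $n=0$, then $B_0$ is a multiple of one $\partial_I$. This gives $F\wedge B_0\ne0$, since $r<d$. Suppose $n\ge1$. The zero set of $B$ is finite, so each pure power $z_i^n$ must occur. The exponent of $z_i$ thus takes both values $0$ and $n$. It lies in $\{\beta_i,\beta_i+1\}$, so $\beta_i=0$ and $n=1$. This holds for every $i$, so $r=n=1$, a contradiction.
\end{proof}

\section{Proof of Proposition \ref{free}}\label{aB}

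We work in the field of meromorphic germs at $t=0$. Since $C$ is Zariski dense, the subfield $\K=\C(C)$ is isomorphic to $\C(x_1,\dots,x_d)$ with the derivation $L_F$.

We recall the facts we need from Picard--Vessiot theory \cite[Ch.~1]{PS}. Consider a homogeneous linear differential system over $\K$ with coefficients holomorphic at $0$. Let $\mathbb L$ be the field generated over $\K$ by the entries of its solutions. The automorphisms of $\mathbb L$ over $\K$ that commute with $d/dt$ form a linear algebraic group. This group acts faithfully on the solution space, and its fixed field is $\K$.

We apply this to the system
\[
G'=0,\qquad v'=DF(C)v+G(C),\qquad\eta'(p)=\nabla p(C)\cdot v ,
\]
with unknown $(G,v,\eta)\in\mc V\oplus\C^d\oplus\mc R^*$. Let $\mc S$ be its solution space, $\mc G$ its group, and $\mathfrak g$ the Lie algebra of $\mc G$. The constant solutions $(0,0,\eta)$ form a copy of $\mc R^*$, and $\mc S/\mc R^*=\mc C$.

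Let $\mc S_1$ consist of the solutions with $G=0$, and let $\mc S_0\subset\mc S_1$ consist of those with $v\in\C F(C)$. By \eqref{explicit}, the entries of the solutions in $\mc S_0$ lie in $\K$. So $\mc G$ acts trivially on $\mc S_0$. It also acts trivially on $\mc S/\mc S_1$, since $G$ is constant. The middle quotient $\mc N=\mc S_1/\mc S_0$ has dimension $d-1\ge1$.

\subsection{The Action on $\mc N$}
\begin{lem}\label{irr}
The action of $\mc G$ on $\mc N$ is irreducible. Some semisimple element $\zeta\in\mathfrak g$ acts on $\mc N$ as the identity.
\end{lem}

\begin{proof}
A proper nonzero invariant subspace gives an invariant space of solutions of $v'=DF(C)v$ that contains $F(C)$ and has dimension $r$, with $2\le r<d$. The group only rescales the wedge product of a basis of this space. So the ratios of the coordinates of the wedge product lie in $\K$. The wedge product thus equals $fB(C)$, with $f\in\mathbb L$ and $B$ a polynomial $r$-vector field. We have $F\wedge B=0$, and differentiating shows that $L_FB$ is a rational multiple of $B$. This contradicts Lemma \ref{gen}(v).

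The determinant of the action on $\mc N$ is the character by which $\mc G$ rescales the Wronskian $w$ of $v'=DF(C)v$. Suppose this character has finite order $n$. Then $h=w^n$ lies in $\K$ and satisfies $L_Fh=n(\dv F)h$. By Lemma \ref{gen}(iii), both $h$ and $1/h$ are polynomials. So $h$ is constant and $\dv F=0$, which is false.

Let $\mc H$ be the image of $\mc G$ in $GL(\mc N)$. We have shown that the trace is a nonzero invariant functional on the Lie algebra of $\mc H$. The group $\mc H$ is reductive, because it acts faithfully and irreducibly. So its Lie algebra contains an $\mc H$-invariant element of nonzero trace. By Schur's lemma this element is a scalar. Lift the identity to $\mathfrak g$ and take its semisimple part, which also lies in $\mathfrak g$.
\end{proof}

\subsection{Invariant Vectors and Functionals}
\begin{lem}\label{invvec}
Let $v\in\mc C$ satisfy $gv-v\in\C F(C)$ for all $g\in\mc G$. Then $v\in\mc C_0$.
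\end{lem}

\begin{proof}
The bivector $F(C)\wedge v$ is fixed by $\mc G$. So it equals $B(C)$ for a rational bivector field $B$, and $F\wedge B=0$. Differentiating gives
\begin{equation}\label{biv}
L_FB=F\wedge G .
\end{equation}
The right side has degree at most $2q$. By Lemma \ref{gen}(iii) and (iv), $B$ is a polynomial of degree at most $q+1$.

We claim that $B=F\wedge V$ with $V$ affine. The components of $F^{\rm top}$ form a regular sequence. If $d\ge3$, their Koszul complex is exact at the bivectors. So the leading part of $B$ is $F^{\rm top}\wedge V_1$ for a homogeneous $V_1$ of degree at most one. Subtract $F\wedge V_1$ and repeat.

If $d=2$, write $B=h\,\partial_1\wedge\partial_2$. Then \eqref{biv} reads $L_Fh-(\dv F)h=F_1G_2-F_2G_1$. At each zero of $F$ we have $\dv F\ne0$, so $h$ vanishes there. The curves $F_1=0$ and $F_2=0$ meet transversally and do not meet at infinity. Max Noether's theorem then gives $h=F_1V_2-F_2V_1$ with $\deg V\le1$.

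In both cases $v-V(C)=f(t)F(C)$ for a scalar function $f$. Substituting in \eqref{var} gives $f'F(C)=G_1(C)$, where $G_1=G-L_FV\in\mc V$. Hence $F\wedge G_1=0$. The components of $F$ have no common factor and have degree $q$, so $G_1$ is a constant multiple of $F$. Thus $f$ is affine in $t$.
\end{proof}

\begin{lem}\label{invfun}
Let $\ell$ be a $\mc G$-invariant linear functional on $\mc S_1$. Then its restriction to $\mc R^*$ is evaluation at an element of $\mc E$.
\end{lem}

\begin{proof}
Let the restriction be evaluation at $p\in\mc R$. For $s=(0,v,\eta)$, the function $\eta(p)-\ell(s)$ depends only on $v$, and does so linearly. Using a fundamental matrix, we can write it as $\omega\cdot v$ for a unique $\omega\in\mathbb L^d$. Since $\ell$ is invariant and $\omega$ is unique, $\omega$ is fixed by $\mc G$. So $\omega$ is a rational $1$-form.

Differentiating gives $L_F\omega=dp$. By Lemma \ref{gen}(iii), $\omega$ is polynomial. Next $L_F\,d\omega=0$, so $d\omega=0$ by Lemma \ref{gen}(iv). Hence $\omega=du$ for a polynomial $u$, and $p-L_Fu$ is constant.
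\end{proof}

\subsection{Commutators}
Identify $\mc N$ with the eigenspace of $\zeta$ for the eigenvalue $1$. Let $\mc A$ be a complement of $\mc S_0$ in $\ker\zeta$. With respect to $\mc S=\mc S_0\oplus\mc N\oplus\mc A$, the elements of $\mathfrak g$ have the form
\[
\begin{pmatrix}0&Y&*\\0&*&X\\0&0&0\end{pmatrix}.
\]
The operator $\operatorname{ad}\zeta$ multiplies the block $X$ by $1$, the block $Y$ by $-1$, and the other blocks by $0$. So the blocks $X$ and $Y$ of any element of $\mathfrak g$ lie in $\mathfrak g$ on their own. Let $\mathfrak x$ and $\mathfrak y$ be the spaces of these blocks.

Conjugating by $\mc G$ shows that $\mathfrak x$ is stable under left multiplication by $\mc H$, and that $\mathfrak y$ is stable under right multiplication by $\mc H$. By Lemma \ref{irr} and Burnside's theorem, $\mc H$ spans $\operatorname{End}\mc N$. Hence
\[
\mathfrak x=\Hom(\mc A/\mc A_1,\mc N),\qquad\mathfrak y=\Hom(\mc N,\mc B)
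\]
for some subspaces $\mc A_1\subset\mc A$ and $\mc B\subset\mc S_0$. The commutators $[Y,X]=YX$ span $\Hom(\mc A/\mc A_1,\mc B)$. Therefore
\begin{equation}\label{big}
\mathfrak g\supset\Hom\bigl(\mc S/(\mc S_0+\mc A_1),\ \mc B\bigr).
\end{equation}

We next bound $\mc A_1$. For $a\in\mc A_1$, the class $\bar a\in\mc S/\mc S_0$ is killed by $\mathfrak g$. For $g\in\mc G$, the vector $g\bar a-\bar a$ is then also killed by $\mathfrak g$. It lies in $\mc N$, where $\zeta$ acts as the identity, so it is zero. By Lemma \ref{invvec}, the image of $\mc S_0+\mc A_1$ in $\mc C$ lies in $\mc C_0$.

The argument for $\mc B$ is dual. Let $\ell$ be a functional on $\mc S_1$ that vanishes on $\mc B\oplus\mc N$. It is killed by $\mathfrak g$. For $g\in\mc G$, the functional $\ell\circ g-\ell$ is killed by $\zeta$ and vanishes on $\mc S_0$, so it is zero. By Lemma \ref{invfun}, $\ell$ vanishes on $\mc E^\perp\subset\mc R^*$. This holds for every such $\ell$, so $\mc E^\perp\subset\mc B$.

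An admissible $Z$ defines a linear map
\[
\mc S\to\mc C/\mc C_0\to\mc E^\perp\subset\mc S .
\]
By \eqref{big} and the last two paragraphs, this map lies in $\mathfrak g$. Its square is zero, so $g=1+Z$ lies in $\mc G$.

Apply $g$ to the solution $(G,v,J_t(\cdot,v))$. We see that the field automorphism $g$ fixes the entries of every $v$, and sends $J_t(p,v)$ to $J_t(p,v)+Z(p,v)$. It fixes $t$, because it fixes $tF(C)$. By the last line of \eqref{explicit}, it fixes $\mu_t(p)$ for all $p\in\mc Q_k$. Applying $g$ to the identity $H(J_t,\mu_t|_{\mc Q_k})=0$ proves the proposition for $t$ near $0$. Analytic continuation extends it to $[0,1]$. \qed

\section{Proofs of Propositions \ref{cols} and \ref{rows}}\label{aC}

\subsection{Proof of Proposition \ref{cols}}
The idea is to replace $\mu_T$ by point masses at equilibria of $F$, where interpolation theory applies.

\emph{Counting.} Put $n=(b+1)(d+1)+2$. Since $q\ge2$,
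\[
P+1\ge n-2+\tfrac12d^2(d+1),\qquad\text{while}\qquad D_3\le n-2+\tfrac16(d-1)d(d+1).
\]
So $e_k\ge0$ implies $k\ge4$ and $D_k\ge n$. If $e_k\ge b+1$, then $k(D_k-n)\ge2d^2(d+1)\ge bn$. This says that $D_{k-1}=\frac{k}{b+k}D_k\ge n$.

\emph{An open condition.} For $\nu\in\mc P_k^*$ and $y_0,y_1\in\C^b$, impose the following $b(d+1)+3$ conditions on $p\in\mc Q_k$, where $x_0=1$:
\begin{equation}\label{conds}
\nu(x_j\partial_ip)=0\quad(1\le i\le b,\ 0\le j\le d),\qquad\nu(p)=p(y_0)=p(y_1)=0 .
\end{equation}
By \eqref{explicit}, these conditions define $\mc W_T$ when $(\nu,y_0,y_1)=(\mu_T,\gamma(0),\gamma(T))$. Let $\mc O'$ be the set of triples for which the conditions are independent and, if $k=k_1$, their solution space has a base scheme of length at most two. This set is Zariski open, defined over $\Q$, and invariant under rescaling $\nu$. By analyticity, it suffices to show that $(\mu_T,\gamma(0),\gamma(T))\in\mc O'$ for one $T$.

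\emph{Point masses.} Let $a_0,\dots,a_d\in\C^d$ and $y_0,y_1\in\C^b$ be general, and put $\nu=\sum\delta_{a_j}$. The first group of conditions in \eqref{conds} then says that $\nabla p(\pi a_j)=0$ for all $j$. Let $\Sigma$ be the scheme consisting of double points at the $\pi a_j$ and simple points at $y_0$ and $y_1$. It has length $n$.

The Alexander--Hirschowitz theorem \cite{AH} implies that $s$ general double points of $\mathbb P^b$ impose independent conditions in degree $j\ge3$ whenever $s(b+1)<D_j$. Its exceptional cases in these degrees all have $s(b+1)\ge D_j$. So $\Sigma$ imposes independent conditions in degree $k$, and the conditions \eqref{conds} are independent.

If $k=k_1$, then $\Sigma$ also imposes independent conditions in degree $k-1$. Its ideal is then $k$-regular, so the forms of degree $k$ that vanish on $\Sigma$ cut out $\Sigma$ as a scheme. All these forms satisfy \eqref{conds}. Moreover \eqref{conds} constrains only the sum of the values $p(\pi a_j)$, so no $\pi a_j$ is a base point. Thus $(\nu,y_0,y_1)\in\mc O'$.

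By Lemma \ref{gen}(ii), we may take the $a_j$ to be zeros of $F$. We may take $y_0=\gamma(0)$, since $(F,c)$ is very general. By Zariski density we may then take $y_1=\gamma(T)$ for some $T$. Since $\mc O'$ is open and invariant under rescaling, for large $s$ we have
\begin{equation}\label{shifted}
(\mu_T+s\nu,\gamma(0),\gamma(T))\in\mc O'.
\end{equation}

\emph{Removing the point masses.} We use the Kolchin--Ostrowski argument. The integrals $\mu_t(f)$, for $f\in\mc P_k$, generate a Picard--Vessiot extension of $\K$. Its group acts on them by translations. It is thus an algebraic subgroup of $\mc P_k^*$, and hence a linear subspace.

Suppose $f$ is annihilated by this subspace. Then $\mu_t(f)\in\K$, so $f=L_Fu$ with $u$ rational. By Lemma \ref{gen}(iii), $u$ is a polynomial, so $f$ vanishes at every zero of $F$. It follows that the group contains the translation by $s\nu$.

Every polynomial identity satisfied by $(\mu_t,\gamma(0),\gamma(t))$ is therefore also satisfied by $(\mu_t+s\nu,\gamma(0),\gamma(t))$. By \eqref{shifted}, the first path cannot lie in the complement of $\mc O'$. \qed

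\subsection{Proof of Proposition \ref{rows}}
If $b<d$, then $\mc E=0$ by Lemma \ref{gen}(iv), and there is nothing to prove. Let $b=d$. The same lemma shows that $L_F$ maps $\mc P_{k-q+1}/\C$ isomorphically onto $\mc E$. So we need lower bounds on the rank of the form $(u,v)\mapsto J_T(L_Fu,v)$. By analyticity, it suffices to verify them for $T=1$ at one parameter of our choice.

Take $F(x)=\operatorname{diag}(\lambda)x$ and $c=(1,\dots,1)$, with $\lambda_i>0$ rationally independent. Distinct monomials restrict to distinct exponentials on $C$, and $L_F$ multiplies each nonconstant monomial by a positive number. Since $F$ is linear, $V(C)\in\mc C$ for every $V\in\mc V$. Let $u$ be real and nonconstant of degree at most $q+1$, and put $p=L_Fu$. Taking $V=\nabla p$ gives
\[
J_1(p,V(C))=\int_0^1\|\nabla p(C)\|^2dt>0 .
\]
So generically the form has no left kernel on $\mc P_{q+1}/\C$. In particular $\mc E_T=0$ whenever $k\le2q$.

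We now check that $k\le 2q$ in all but two cases. We have
\[
e_{2q}=\binom{d+q}{q}\Bigl(\prod_{i=1}^d\frac{2q+i}{q+i}-d\Bigr)-d-1 .
\]
For $q=2$ the expression in parentheses is $(d^2-5d+12)/12>0$. Both it and the binomial coefficient increase with $q$, so $e_{2q}$ does too. For $q=2$, the number $e_{2q}$ equals $0$ and $1$ when $d=2$ and $3$, and is at least $d+1$ when $d\ge4$. For $q=3$ it equals $5$ and $20$ when $d=2$ and $3$. So $k_0\le2q$ always, and $k_1\le2q$ unless $q=2$ and $d\le3$. In those two cases $k_1=5$.

Let $d=3$, $q=2$ and $k=5$. Then $e_5=22$ and $\dim\mc E=34$. The rank is at least $\dim(\mc P_3/\C)=19$. Hence $e'\ge22-15\ge b+1$.

Let $d=q=2$ and $k=5$. Then $e_5=6$ and $\dim\mc E=14$, so we need rank at least $11$. We use the same linear witness. Let $p$ be a real combination of $x_2,\dots,x_2^4$ and of seven fixed monomials of degree at most four that are divisible by $x_1$. Suppose $J_1(p,\mc C)=0$.

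The space $\mc C$ contains $(v_1,0)$ for every $v_1$ in the span of $tC_1$ and the $C^\alpha$ with $|\alpha|\le2$. This span is a seven-dimensional Chebyshev space of exponential polynomials. The function $\partial_1p(C)$ is a combination of seven exponentials, so it changes sign at most six times. Choosing $v_1$ with the same sign changes shows that $\partial_1p=0$. The same argument in the second coordinate then gives $p=0$. So the rank is at least $11$. \qed

\section{Proof of Lemma \ref{hidden}}\label{aD}

Apply Theorem \ref{jaoui} to $\tilde F$ over $\K=\C(C)$. The first coordinate of $\tilde C$ lies in $\K$, so $\tilde C$ is algebraic over $\K$. It thus defines an algebraic, possibly multivalued, map $z$ on $\C^d$. Every branch satisfies
\[
(F\cdot\nabla)z=\tilde F(z),\qquad z_1=x_1 .
\]
The branches are holomorphic outside some hypersurface $\Sigma$.

No component of $\Sigma$ is invariant under $F$. So through a general point of each component there is a complex trajectory transverse to $\Sigma$. Along this trajectory, each branch of $z$ is a Puiseux series solving $z'=\tilde F(z)$, and $z_1$ is bounded.

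Suppose the series has leading term $ut^{-r}$ with $r>0$. Then $u_1=0$. Comparing leading terms shows that $\tilde F^{\rm top}(u)$ is parallel to $u$, which Lemma \ref{gen}(i) excludes. So the series is bounded. By uniqueness for ordinary differential equations, it is holomorphic in $t$.

Small loops around the components of $\Sigma$ normally generate the fundamental group of $\C^d\setminus\Sigma$. Hence $z$ is single-valued. It is a rational map without poles, and so a polynomial map.

Let $r$ be its degree. By Lemma \ref{gen}(i), $\tilde F(z)$ has degree exactly $qr$. On the other hand $(F\cdot\nabla)z$ has degree at most $r+q-1$. Since $q\ge2$, this gives $r\le1$. \qed

\end{document}
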